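# GENERIC SMOOTHNESS OF EQUILIBRIUM CONSTRAINTS OF OBSTACLE TYPE AND STRONG STATIONARITY IN SET-VALUED OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

*Abstract.* We study equilibrium constraints

$$y\in G(p,u)+N(u;K),$$

where $K$ is given by pointwise bounds in $H^1(D)$ or $H^1_0(D)$ and $D\subset\mathbb R^n$ is bounded and open with $n\ge2$. If $p$ is finite-dimensional and $G$ is a $C^1$ mapping whose derivative in $u$ is coercive up to a compact term, then for almost every load $y$ strict complementarity holds at every solution for *every* $p$. If $G$ is also strongly monotone in $u$, the solution map is therefore $C^1$ on the whole parameter space. For the obstacle problem for the Laplacian, we prove that the control-to-state map is $C^1$ on all of $L^2(D)$ for a generic obstacle, negative on $\partial D$, in each little Hölder class of exponent $\alpha<1$. This never happens for an obstacle of class $C^{1,\beta}$. For such generic data, local minimizers of set-valued problems with epi-Lipschitz-like costs and sequentially normally compact ordering cones are strongly stationary under arbitrary closed constraints on $p$. A Fredholm qualification condition is needed only in the noncoercive case.

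*Keywords:* variational analysis, equilibrium constraints, obstacle problem, strict complementarity, genericity, set-valued optimization, strong stationarity

*MSC 2020:* 49J40, 49J53, 49K40, 90C29, 90C33

## 1. INTRODUCTION

The subject of this paper is the class of *equilibrium constraints* given by the generalized equations

$$y\in G(p,u)+Q(u). \tag{1.1}$$

Here $u$ is a state in a Hilbert space $V$, $p$ is a design or control parameter, $y\in V^*$ is a given load, $G$ is smooth, and $Q\colon V\rightrightarrows V^*$ is monotone. The main case is $Q(u)=N(u;K)$, where $K$ is defined by pointwise bounds in a Sobolev space. It includes obstacle and contact problems, which are standard sources of optimization problems with equilibrium constraints [17].

Bao and Mordukhovich [3] derived necessary conditions for *set-valued optimization problems with equilibrium constraints* (SOPECs) in Asplund spaces. Their conditions involve the coderivative of $Q$. They require a qualification condition of Fredholm type and the sequential normal compactness (SNC) of the graph of $G$ or of $Q$. For elliptic variational inequalities the SNC requirement is an obstruction (Remark 5.2), and the coderivative can be very large when $n\ge2$ [11]. The optimality systems obtained in [12], [16] are weaker than *strong stationarity*. The latter holds for unconstrained distributed controls [13], but it can fail under control constraints [22].

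The gap between these systems is located at the points where *strict complementarity* fails and the solution map has a kink. In finite dimensions such points cannot be perturbed away. Generic data satisfy a linear independence condition [20], but a path of solutions that changes its active set must still pass through a biactive point. In infinite dimensions, Mignot [13] proved differentiability at a dense set of loads. The results of [8], [9] on generic regularity of free boundaries concern all but a small set of members of a monotone one-parameter family. Such statements do not suffice in optimization, since a minimizer may lie at an exceptional parameter value.

Our goal is to show that for $n\ge2$ and generic data *there are no exceptional parameter values*. We prove the following.

- Let $p\in\mathbb R^d$, and let $G$ be $C^1$ with $\nabla_uG$ coercive up to a compact term. For almost every load, all solutions of (1.1) for all $p$ are strictly complementary. The loads can be taken from any separable Banach space densely embedded in $V^*$, so they may be very smooth. The feasible set is then a $C^1$ manifold wherever the Fredholm qualification condition holds (Theorem 3.4). This is false for $n=1$.
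- Let $G(p,u)=-\Delta u-p$ with $p\in L^2(D)$. For a generic obstacle in a little Hölder class of exponent $\alpha<1$, negative on $\partial D$, the control-to-state map is $C^1$. The threshold $1$ is sharp in every dimension $n\ge2$ (Theorem 4.4).
- In both settings local minimizers of SOPECs are strongly stationary, under the assumptions of Theorem 5.1. No SNC assumption is imposed on the constraints. The exceptional set of data depends neither on the cost nor on the constraints on $p$.

The first result comes from a dimension estimate for arbitrary monotone mappings. It is in the spirit of the theorems of Zajíček [24] and Alberti and Ambrosio [1] on points of multivaluedness, and of generic nondegeneracy in convex optimization [6]. The quantity estimated here is different: it is the rank of the pairing between $Q(u)-\xi$ and $Q^{-1}(\xi)-u$. For obstacle problems with $n\ge2$ this rank turns out to be infinite at every kink. Our lattice arguments follow the theory of polyhedric sets [13], [23]. For one obstacle and the Laplacian, continuity of the derivative at points of differentiability was shown by Rauls and Wachsmuth [18].

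The second result uses obstacles with a periodic array of cusps. These resemble the obstacles of homogenization theory [5], although we argue by blow-up. The principle that generic roughness has a smoothing effect is familiar from differential equations [10].

Section 2 collects the tools. Sections 3 and 4 treat finitely many parameters and distributed controls, respectively. Section 5 gives the optimality conditions.

The notation follows [3], [14]. We write $B(x,t)$ for an open ball in $\mathbb R^n$, $B_t:=B(0,t)$, and $(u)_B$ for the mean of $u$ over $B$.

## 2. TOOLS OF VARIATIONAL ANALYSIS

Let $V$ be a separable Hilbert space. A bounded linear operator $A\colon V\to V^*$ is *coercive* if $\langle Av,v\rangle\ge c\|v\|^2$ for some $c>0$. In Section 3 we assume:

**(G)** The mapping $G\colon\mathbb R^d\times V\to V^*$ is $C^1$, and each $\nabla_uG(p,u)$ is the sum of a coercive and a compact operator.

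Approximating the compact part by an operator of finite rank, we find a bounded linear $\Pi\colon V\to\mathbb R^r$ such that $\nabla_uG(p,u)+\Pi^*\Pi$ is coercive. Let $r(p,u)\ge0$ be the least such $r$.

Loads are taken from a separable Banach space $Y$ that is continuously and densely embedded in $V^*$.

**Definition 2.1** (negligible sets). A subset of $Y$ is *negligible* if it is of the first category and is null for every nondegenerate Gaussian measure on $Y$.

We use the following test. Suppose that for every dense subspace $Y_0\subset Y$ a set is covered by countably many closed sets $Y_j$, each of which meets all translates of some finite-dimensional subspace $E_j\subset Y_0$ in Lebesgue null sets. Then the set is negligible. Indeed, each $Y_j$ has empty interior. Given a Gaussian measure $\gamma$, let $Y_0$ be its Cameron–Martin space. Fubini's theorem gives $\gamma(Y_j-e)=0$ for some $e\in E_j$, and so $\gamma(Y_j)=0$ by quasi-invariance.

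**Definition 2.2** (degeneracy). Let $Q\colon V\rightrightarrows V^*$ be monotone and $\xi\in Q(u)$. The *degeneracy* $\deg(u,\xi)$ is the supremum of all $k\ge0$ for which there are $w_1,\dots,w_k\in V$ and $\nu_1,\dots,\nu_k\in V^*$ with

$$\xi\in Q(u+w_i),\qquad \xi+\nu_j\in Q(u),\qquad \det\big(\langle\nu_j,w_i\rangle\big)\ne0. \tag{2.1}$$

Now let $D\subset\mathbb R^n$ be bounded and open, and let $V=H^1(D)$ or $V=H_0^1(D)$. The pointwise minimum $\wedge$ and maximum $\vee$ are continuous and weakly sequentially continuous on $V$. Put $v^\pm:=(\pm v)\vee0$.

**Definition 2.3** (obstacle sets and strict complementarity). A nonempty closed convex set $K\subset V$ is an *obstacle set* if

$$u,u'\in K,\quad v\in V,\quad u\wedge u'\le v\le u\vee u'\quad\Longrightarrow\quad v\in K.$$

Let $T(u;K)$ and $N(u;K)$ be the tangent and normal cones of convex analysis. A pair $(u,\xi)$ with $\xi\in N(u;K)$ is *strictly complementary* if the *critical cone*

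$$\mathcal K(u,\xi):=\{v\in T(u;K):\langle\xi,v\rangle=0\}$$

is a linear subspace. A solution $(p,u)$ of (1.1) with $Q=N(\cdot;K)$ is strictly complementary if $(u,y-G(p,u))$ is.

Obstacle sets include one-sided and two-sided bounds, imposed in $D$, on a hypersurface, or on the boundary. For $u\in K$ define

$$R^\pm(u):=\{w\ge0:\ u\pm tw\in K\text{ for some }t>0\},\qquad R(u):=R^+(u)\cap R^-(u).$$

These convex cones are *hereditary*: together with $w$ they contain every $v\in V$ with $0\le v\le w$. So are their closures, because $v\wedge w_j\to v$ when $w_j\to w\ge v$. We have $(v-u)^\pm\in R^\pm(u)$ for $v\in K$. Moreover, $\pm\langle\xi,w\rangle\le0$ for $\xi\in N(u;K)$ and $w\in R^\pm(u)$, so normals annihilate $R(u)$. Continuity of the lattice operations gives

$$\begin{aligned}T(u;K)&=\{v:\ v^+\in\operatorname{cl}R^+(u),\ v^-\in\operatorname{cl}R^-(u)\},\\ W(u)&:=T(u;K)\cap(-T(u;K))=\{v:\ |v|\in\operatorname{cl}R(u)\}.\end{aligned}\tag{2.2}$$

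Thus $W(u)\subset\mathcal K(u,\xi)$, and strict complementarity means equality.

For set-valued costs we use the notions of [3]: local minimizers, the normal subdifferential $\partial_NF$, and the epi-Lipschitz-like (ELL) property. For a nonconvex set, $N$ denotes the limiting normal cone. We need the following case of [3, Theorem 4.1]. Let $F\colon X\rightrightarrows Z$ act between Asplund spaces, and let $Z$ be ordered by a closed convex pointed cone $\Theta\ne\{0\}$ that is SNC at the origin. Let $(\bar x,\bar z)$ be a local minimizer of $F$ over a locally closed set $\Xi$. If $F$ is ELL with locally closed epigraph around $(\bar x,\bar z)$, then

$$0\in\partial_NF(\bar x,\bar z)+N(\bar x;\Xi). \tag{2.3}$$

## 3. GENERIC SMOOTHNESS WITH FINITELY MANY PARAMETERS

We begin with a result valid for every monotone mapping on a separable Hilbert space.

**Theorem 3.1** (generic bound on degeneracy). *Let $Q$ be monotone and let (G) hold. For all $y\in Y$ outside a negligible set, every solution $(p,u)$ of (1.1) satisfies*

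$$\deg\big(u,y-G(p,u)\big)\le d+r(p,u).$$

*Proof.* Fix $r$, and put $k:=d+r+1$ and $\Phi(p,u,\xi):=G(p,u)+\xi$. Let $\mathcal B$ be the set of tuples $(p,u,\xi,w_1,\dots,w_k,\nu_1,\dots,\nu_k)$ satisfying $r(p,u)\le r$, $\xi\in Q(u)$, and (2.1). It suffices to show that the values of $\Phi$ on $\mathcal B$ that lie in $Y$ form a negligible set. Fix a dense subspace $Y_0\subset Y$. Since $\mathcal B$ is separable, we only need to verify the test of Section 2 for a neighborhood of one tuple, which we mark by bars.

Choose $\Pi\colon V\to\mathbb R^r$ such that $A:=\nabla_uG(\bar p,\bar u)+\Pi^*\Pi$ is coercive. Given $\varepsilon\in(0,1)$, take a ball about the barred tuple, of radius at most $\varepsilon$, on which $\|\nabla G-\nabla G(\bar p,\bar u)\|\le\varepsilon$. Let $\mathcal U$ be the closure of the set of triples $(p,u,\xi)$ coming from tuples of $\mathcal B$ in this ball. The constants $C$ below do not depend on $\varepsilon$.

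Consider two such tuples, the second marked by primes, and put $(q,a,b):=(p'-p,u'-u,\xi'-\xi)$. By monotonicity and (2.1),

$$\langle b,a-w_i\rangle\ge0,\quad\langle b,a+w_i'\rangle\ge0,\quad\langle b-\nu_j,a\rangle\ge0,\quad\langle b+\nu_j',a\rangle\ge0.$$

Since $\|a\|,\|b\|\le2\varepsilon$, it follows that

$$\langle b,a\rangle\ge0,\qquad|\langle b,\bar w_i\rangle|\le3\varepsilon\|b\|,\qquad|\langle\bar\nu_j,a\rangle|\le3\varepsilon\|a\|. \tag{3.1}$$

By continuity (3.1) holds for any two points of $\mathcal U$. If $e$ is the difference of the values of $\Phi$ at these points, then

$$\|Aa+b-e\|\le C\theta+\varepsilon\|a\|,\qquad\theta:=|q|+|\Pi a|. \tag{3.2}$$

Pairing with $a$ gives $\|a\|+\|b\|\le C(\|e\|+\theta)$ for small $\varepsilon$. Hence every sequence in $\mathcal U$ with convergent images has a convergent subsequence, and $\Phi(\mathcal U)$ is closed.

Choose $e_i\in Y_0$ with $\|e_i-A\bar w_i\|_{V^*}\le\varepsilon$. For small $\varepsilon$ these vectors span a $k$-dimensional space $E$. Suppose that $e=\sum s_ie_i$, and put

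$$w:=\sum s_i\bar w_i,\qquad\sigma:=\|a\|+\|b\|+|s|.$$

Then (3.2) yields $\|A(a-w)+b\|\le C(\theta+\varepsilon\sigma)$. Pairing with $a-w$ and using (3.1), we get

$$c\|a-w\|^2\le C(\theta+\varepsilon\sigma)\|a-w\|+C\varepsilon\sigma^2.$$

Thus $\|a-w\|+\|b\|\le C(\theta+\sqrt\varepsilon\,\sigma)$. The matrix in (2.1) is invertible, so the last inequality in (3.1) gives

$$|s|\le C\max_j|\langle\bar\nu_j,w\rangle|\le C(\varepsilon\sigma+\|a-w\|).$$

Altogether $\sigma\le C(\theta+\sqrt\varepsilon\,\sigma)$, and so $\sigma\le2C\theta$ for small $\varepsilon$.

Therefore, on $\mathcal U\cap\Phi^{-1}(y+E)$ the mapping $\Phi$ is a Lipschitz function of $(p,\Pi u)\in\mathbb R^{k-1}$. Its image is Lebesgue null in $y+E$, for every $y$. $\square$

In finite dimensions this estimate only bounds the number of biactive constraints. The next theorem shows that in Sobolev spaces a finite bound excludes them.

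**Theorem 3.2** (dichotomy for obstacle sets). *Let $n\ge2$, let $K$ be an obstacle set, and let $\xi\in Q(u):=N(u;K)$.*

(a) *If $(u,\xi)$ is not strictly complementary, then $\deg(u,\xi)=\infty$.*

(b) *Let $(u,\xi)$ be strictly complementary. Suppose that $(u_k,\xi_k)$ and $(u_k',\xi_k')$ converge to $(u,\xi)$ in $\operatorname{gph}Q$, that $t_k>0$, and that*

$$(v_k,\eta_k):=t_k^{-1}(u_k'-u_k,\ \xi_k'-\xi_k)\to(v,\eta)\quad\text{weakly}.$$

*Then $v\in W(u)$ and $\eta\in W(u)^\perp$.*

*Proof.* (a) Take $v\in\mathcal K(u,\xi)\setminus W(u)$. By (2.2) the numbers $\langle\xi,v^+\rangle$ and $-\langle\xi,v^-\rangle$ are nonpositive. Their sum is zero, so both vanish. Replacing $K$ by $-K$ if necessary, assume that $v^+\notin W(u)$. Approximate $v^+$ by $v^+\wedge w_j$ with $w_j\in R^+(u)$, then truncate and rescale. This produces a bounded function $w\ge0$ with

$$u+w\in K,\qquad\langle\xi,w\rangle=0,\qquad w\notin W(u).$$

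Then $-w\notin T(u;K)$, so there is $\nu\in N(u;K)$ with $\langle\nu,w\rangle<0$.

Let $\varphi\in C_c^\infty(\mathbb R^n)$ with $0\le\varphi\le1$. Both $\varphi w$ and $(1-\varphi)w$ belong to $R^+(u)$, so $\xi$ annihilates them. Hence $\xi\in N(u+\varphi w;K)$. The functional $\varphi\nu:=\langle\nu,\varphi\,\cdot\rangle$ belongs to $N(u;K)$, because $u+\varphi(z-u)\in K$ for $z\in K$. Hence $\xi+\varphi\nu\in N(u;K)$.

The distribution $m(\varphi):=-\langle\nu,\varphi w\rangle$ is nonnegative and nonzero, so it is a nonzero measure. It has no atoms. Indeed, since $n\ge2$, for each point there are cutoffs $0\le\varphi_j\le1$ that equal $1$ there, have shrinking supports, and satisfy $\|\nabla\varphi_j\|_{L^2}\to0$. As $w$ is bounded, $\varphi_jw\to0$ in $V$.

For every $k$ we can thus find cutoffs $\varphi_1,\dots,\varphi_k$ with disjoint supports and $m(\varphi_i^2)>0$. Then $w_i:=\varphi_iw$ and $\nu_j:=\varphi_j\nu$ satisfy (2.1), with a diagonal matrix.

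(b) Fix $z\in K$ and $M>0$. Since $v_k^+\in R^+(u_k)\cap R^-(u_k')$, we have

$$v_k^+\wedge M(z-u_k')^+\in R(u_k'),\qquad v_k^+\wedge M(z-u_k)^-\in R(u_k).$$

These functions are annihilated by $\xi_k'$ and $\xi_k$, respectively. Their weak limits $v^+\wedge M(z-u)^\pm\in R^\pm(u)$ are therefore annihilated by $\xi$. By strict complementarity both limits lie in $W(u)$, and so does their sum $v^+\wedge M|z-u|$.

By Mazur's lemma, some convex combinations $\tilde v_j$ of the $v_k^+$ converge strongly to $v^+$. Each $\tilde v_j$ is bounded by a finite sum of functions $M|z-u|$ with $z\in K$. Heredity gives $v^+\wedge\tilde v_j\in W(u)$, whence $v^+\in W(u)$. Exchanging the two sequences gives $v^-\in W(u)$.

Now let $w\ge0$ with $u\pm w\in K$. The functions

$$w_k:=(u+w-u_k)^+\wedge(u-w-u_k)^-\wedge(u+w-u_k')^+\wedge(u-w-u_k')^-$$

belong to $R(u_k)\cap R(u_k')$ and converge strongly to $w$. Thus $\langle\eta_k,w_k\rangle=0$, and so $\langle\eta,w\rangle=0$. Such functions $w$ span a dense subspace of $W(u)$. $\square$

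Part (b) gives differentiability of solutions. We allow infinite-dimensional parameters here, for use in Section 4.

**Lemma 3.3** (strict differentiability). *Let $K$ be an obstacle set with $n\ge2$, let $P$ be a Banach space, and let $G\colon P\times V\to V^*$ be $C^1$. Let $(\bar p,\bar u)$ solve (1.1) with $Q=N(\cdot;K)$. Assume that $A:=\nabla_uG(\bar p,\bar u)$ is coercive and $B:=\nabla_pG(\bar p,\bar u)$ is compact.*

*Then the solutions near $(\bar p,\bar u)$ form the graph of a Lipschitz mapping $U$ defined near $\bar p$. If $(\bar p,\bar u)$ is strictly complementary, then $U$ is strictly differentiable at $\bar p$, and $v=\nabla U(\bar p)q$ is determined by*

$$v\in W(\bar u),\qquad Av+Bq\in W(\bar u)^\perp.$$

*Proof.* The mapping $(A+Q)^{-1}$ is single-valued and Lipschitz on $V^*$. As in [19], the first claim follows from the contraction principle applied to $u\mapsto(A+Q)^{-1}(y+Au-G(p,u))$.

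For $h\in V^*$, let $Lh$ be the unique $v\in W(\bar u)$ with $Av+h\in W(\bar u)^\perp$. Take $p_k,p_k'\to\bar p$ with $t_k:=\|p_k'-p_k\|>0$. Let $q_k$, $v_k$, $\eta_k$ be the corresponding difference quotients of $p$, $U(p)$, and $y-G(p,U(p))$. They are bounded, and $Av_k+Bq_k+\eta_k\to0$. Along a subsequence, $Bq_k\to h$ strongly and $v_k\to v$ weakly. Theorem 3.2(b) gives $v=Lh$. Since $\langle\eta_k,v_k\rangle\ge0$,

$$\limsup\langle Av_k,v_k\rangle\le-\langle h,v\rangle=\langle Av,v\rangle.$$

By coercivity $v_k\to v$ strongly. The argument applies to every subsequence, so $v_k-LBq_k\to0$. This is strict differentiability. $\square$

We can now prove the first main result.

**Theorem 3.4** (generic smoothness of equilibrium constraints). *Let $n\ge2$, let $K$ be an obstacle set, let $Q=N(\cdot;K)$, and let (G) hold. For all $y\in Y$ outside a negligible set, the following assertions hold for the set $\mathcal M$ of solutions $(p,u)$ of (1.1).*

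(a) *Every point of $\mathcal M$ is strictly complementary.*

(b) *If $G(p,\cdot)$ is strongly monotone for every $p$, then $\mathcal M$ is the graph of a $C^1$ mapping $\mathbb R^d\to V$.*

(c) *Let $\bar x=(\bar p,\bar u)\in\mathcal M$ and $W:=W(\bar u)$. Assume the Fredholm qualification condition*

$$\big[\lambda\in W,\ \ \nabla_uG(\bar x)^*\lambda\in W^\perp,\ \ \nabla_pG(\bar x)^*\lambda=0\big]\Longrightarrow\lambda=0. \tag{3.3}$$

*Then $\mathcal M$ is a $d$-dimensional $C^1$ submanifold near $\bar x$, with tangent space*

$$T=\{(q,v)\in\mathbb R^d\times W:\ \nabla G(\bar x)(q,v)\in W^\perp\}.$$

*Proof.* Assertion (a) follows from Theorems 3.1 and 3.2(a). In (b), the variational inequality has exactly one solution for each $p$. By Lemma 3.3 the solution map is strictly differentiable everywhere, and hence $C^1$.

For (c), choose $\Pi\colon V\to\mathbb R^r$ with $\nabla_uG(\bar x)+\Pi^*\Pi$ coercive. Apply Lemma 3.3 to the mapping $G(p,u)+\Pi^*(\Pi u-c)$, with the parameter $(p,c)$ near $(\bar p,\Pi\bar u)$. Let $U(p,c)$ be the local solution, and put $h(p,c):=c-\Pi U(p,c)$. The mappings $(p,u)\mapsto(p,\Pi u)$ and $(p,c)\mapsto(p,U(p,c))$ identify $\mathcal M$ locally with $h^{-1}(0)$. By (a) and Lemma 3.3, both $U$ and $h$ are strictly differentiable at all nearby zeros of $h$. The formula for $\nabla U$ identifies $\ker\nabla h(\bar p,\Pi\bar u)$ with $T$.

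The operator $(q,v)\mapsto\nabla G(\bar x)(q,v)|_W$ from $\mathbb R^d\times W$ to $W^*$ is Fredholm of index $d$. It is surjective by (3.3), so $\dim T=d$. Hence $\nabla h(\bar p,\Pi\bar u)$ is surjective. By the implicit function theorem for strictly differentiable mappings, $h^{-1}(0)$ is locally a Lipschitz graph over $\mathbb R^d$. The same theorem, applied at each nearby zero, shows that its parametrization is strictly differentiable everywhere. So is the resulting parametrization of $\mathcal M$, which is therefore $C^1$. $\square$

**Example 3.5** (failure in one dimension). Let $D=(-1,1)$, $V=H^1_0(D)$, $K=\{u\ge-1\}$, and $G(p,u)=-u''+p$ with $p\in\mathbb R$. Take *any* $y\in V^*$. Let $u_0\in V$ solve $-u_0''=y$, and put $\omega(t):=(1-t^2)/2$. The function $(u_0+1)/\omega$ attains its minimum $\bar p$ at some $t_0\in D$. For $p\le\bar p$ the solution is $U(p)=u_0-p\omega$. Thus $p\mapsto U(p)(t_0)$ has a negative left derivative at $\bar p$, where it attains its least possible value $-1$. So $U$ is not differentiable at $\bar p$.

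## 4. GENERIC SMOOTHNESS WITH DISTRIBUTED CONTROLS

In this section $n\ge2$ and $V=H_0^1(D)$, with $\|v\|:=\|\nabla v\|_{L^2}$. Let $\psi\in C(\overline D)$ be negative on $\partial D$, and put $K_\psi:=\{v\in V:v\ge\psi\}$. For $f\in L^2(D)$, let $u=S_\psi(f)$ solve

$$f\in-\Delta u+N(u;K_\psi),\qquad\text{and put}\quad\mu:=-\Delta u-f\ge0.$$

For $0\le\alpha<1$, the *little Hölder space* $c^\alpha(\overline D)$ is the closure in $C^{0,\alpha}(\overline D)$ of the restrictions of smooth functions on $\mathbb R^n$. For $\alpha=0$ this is $C(\overline D)$. Let $\mathcal O_\alpha$ be its open subset of functions negative on $\partial D$.

We use three classical facts. Here "q.e." means outside a set of zero capacity.

- A function $u\in V$ is defined q.e. as the limit of its means over shrinking balls. Points have zero capacity, and sets of Hausdorff dimension greater than $n-2$ have positive capacity [7]. For $\psi\in H^1(D)\cap C(\overline D)$, the space $W(u)$ consists of the functions vanishing q.e. on $\{u=\psi\}$ [13].
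- A local solution of the obstacle problem with zero load and continuous obstacle is continuous and superharmonic. It is harmonic off the contact set [4].
- Let $v_1,v_2\ge0$ be continuous and subharmonic on $\mathbb R^n$, with $v_1v_2=0$, $v_i(0)=0$, and $v_i(x)=o(|x|)$ at infinity. Then one of them vanishes identically. Indeed, the Alt–Caffarelli–Friedman functional $t^{-4}\prod_i\int_{B_t}|\nabla v_i|^2|x|^{2-n}\,dx$ is nondecreasing in $t$, and it is bounded by $Ct^{-4}\prod_i\sup_{B_{2t}}v_i^2$ [2].

To measure the failure of strict complementarity, consider the closed subspaces

$$W(u)\subset\widehat W:=\{v\in V:\langle\mu,|v|\rangle=0\}.$$

For a measurable function $g$ with $0\le g\le1$, define

$$J_g(v):=2\int_Dgv\,dx-\|v\|^2,\qquad\delta_g(\psi,f):=\max_{\widehat W}J_g-\max_{W(u)}J_g\ \ge0.$$

Fix a countable family $\mathcal G$ of such functions whose span is dense in $L^2(D)$.

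**Lemma 4.1** (complementarity defect). *If $\delta_g(\psi,f)=0$ for all $g\in\mathcal G$, then $(u,-\mu)$ is strictly complementary. If $\psi_k\to\psi$ uniformly and $f_k\to f$ weakly in $L^2(D)$, then $\limsup\delta_g(\psi_k,f_k)\le\delta_g(\psi,f)$.*

*Proof.* The maximum of $J_g$ over a closed subspace is the squared norm of the projection of $(-\Delta)^{-1}g$ onto it. Hence the vanishing of all the defects gives $W(u)=\widehat W$. As in the proof of Theorem 3.2(a), each $v$ in the critical cone satisfies $\langle\mu,v^\pm\rangle=0$. So the critical cone equals $W(u)$.

There is $v_0\in C_c^\infty(D)$ with $v_0>\psi$ on $\overline D$. Convex combinations with $v_0$ show that each $v\in K_\psi$ is a strong limit of functions $v_k\in K_{\psi_k}$. Weak limits of elements of $K_{\psi_k}$ lie in $K_\psi$, and $f_k\to f$ in $V^*$. By Mosco's theorem [15], $u_k\to u$ in $V$, and so $\mu_k\to\mu$ in $V^*$.

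If $w\ge0$ and $v:=u-w\in K_\psi$, then $(u_k-v_k)^+\in R(u_k)$ converges to $w$. Thus $\max_{W(u)}J_g$ is lower semicontinuous. The maximizers of $J_g$ over $\widehat W_k$ are bounded, and their weak limits belong to $\widehat W$. Thus $\max_{\widehat W}J_g$ is upper semicontinuous. $\square$

Fix $s\in(0,1)$ and consider the periodic array of cusps

$$\zeta(x):=-\operatorname{dist}(x,\mathbb Z^n)^s.$$

This function belongs to $H^1_{\rm loc}(\mathbb R^n)$ because $n\ge2$.

**Lemma 4.2** (blow-up limits). *On balls exhausting $\mathbb R^n$, let $U_k,\varphi_k\in H^1$ and $h_k\in L^2$ satisfy*

$$U_k\ge\varphi_k,\qquad m_k:=-\Delta U_k-h_k\ge0,\qquad\langle m_k,\chi(U_k-\varphi_k)\rangle=0\quad\text{for all }\chi\in C_c^\infty.$$

*Let $\varphi_k\to\varphi$ locally uniformly and in $H^1_{\rm loc}$, with $\varphi$ continuous, and let $h_k\to0$ in $L^2_{\rm loc}$. Suppose that $a_k\to a$ and*

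$$\limsup_k\,(U_k)_{B(a_k,t)}\le\varphi(a)\quad\text{for all }t>0.$$

*Then a subsequence of $U_k$ converges in $H^1_{\rm loc}$ to a continuous superharmonic function $U\ge\varphi$. This function is harmonic on $\{U>\varphi\}$, and $U(a)=\varphi(a)$. Moreover:*

(a) *if $\varphi=\zeta$, then $a\in\mathbb Z^n$;*

(b) *if $\varphi(x)=-|x|^s$ and $|a|=1$, then $U=\varphi$ on $B_1$.*

*Proof.* The functions $U_k$ are locally bounded below, and their means are bounded above. So they are bounded in $L^1_{\rm loc}$. On a fixed ball take a constant $c>\sup_k\sup\varphi_k$. Complementarity gives $-\Delta(U_k-c)^+\le|h_k|$ there. Subtracting the Newtonian potential of $|h_k|$ leaves a subharmonic function, so $U_k$ is bounded in $L^2_{\rm loc}$. Testing with $\chi^2(U_k-\varphi_k)$ then bounds it in $H^1_{\rm loc}$.

Pass to a subsequence converging in $L^2_{\rm loc}$. For $E:=U_k-U_j$, complementarity yields

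$$\int|\nabla(\chi E)|^2\le\int E^2|\nabla\chi|^2+\int\chi^2E(h_k-h_j)+\langle m_k-m_j,\chi^2(\varphi_k-\varphi_j)\rangle\to0.$$

The convergence is therefore strong in $H^1_{\rm loc}$, and the limit $U$ locally solves the obstacle problem with zero load. Letting $t\downarrow0$ in $(U)_{B(a,t)}\le\varphi(a)$ gives $U(a)=\varphi(a)$.

(a) Suppose that $c:=\inf U<0$. Then $U-c\ge|c|/2$ on the periodic set $\{\zeta\ge c/2\}$, which has some density $\theta>0$. The mean value inequality on large balls gives $U-c\ge\theta|c|/2$ everywhere, a contradiction. Hence $0\le U(a)=\zeta(a)$, and $a\in\mathbb Z^n$.

(b) The function $U^+$ is subharmonic, and

$$(U^+)_{B(a,t)}=(U)_{B(a,t)}+(U^-)_{B(a,t)}\le(1+t)^s.$$

Hence $|U(x)|\le C(1+|x|)^s$. Let $U'$ be a rotation of $U$ about the origin. On $\{U>U'\}$ the function $U$ lies above the obstacle and is harmonic. So $(U-U')^+$ is subharmonic, and likewise $(U-U')^-$. Both vanish at the origin and grow sublinearly, so one of them is zero. Since $U$ and $U'$ have the same spherical means, $U=U'$.

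Thus $U$ is radial, and $U=\varphi$ on $\partial B_1$. The function $U-\varphi$ is subharmonic where it is positive, so it vanishes on $B_1$. $\square$

The next lemma is the main estimate. It shows that small cusps make the defect small *uniformly in the control*.

**Lemma 4.3** (defect for cusped obstacles). *Let $\psi_0\in C^\infty(\mathbb R^n)$ be negative on $\partial D$, and put $\psi_\tau(x):=\psi_0(x)+\tau^s\zeta(x/\tau)$. Then for every $L>0$ and $g\in\mathcal G$,*

$$\sup_{\|f\|_{L^2}\le L}\delta_g(\psi_\tau,f)\to0\quad\text{as }\tau\downarrow0.$$

*Proof.* Let $w$ maximize $J_g$ over $\widehat W$. Then $w\ge0$ and

$$\int\nabla w\cdot\nabla v=\int gv\quad\text{for all }v\in\widehat W. \tag{4.1}$$

Take $v=\chi\wedge(w/\varepsilon)$ with $0\le\chi\in C_c^\infty(D)$, and let $\varepsilon\downarrow0$. This gives $-\Delta w\le1$ in $D$. Hence $w\le\omega$, where $\omega\in V\cap L^\infty(D)$ solves $-\Delta\omega=1$. Also $\|w\|\le\|\omega\|$.

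Fix $\eta\in(0,1/4)$. We will modify $w$ slightly so that it vanishes on the contact set.

*Step 1: removing a set of small capacity.* Choose $\phi\in C_c^\infty(D)$ with $\|\omega-\phi\|\le\eta$, and put $D_0:=\operatorname{supp}\phi$. Extend $f$ by zero. Call $x\in D_0$ *good* if

$$\int_{B(x,t)}f^2\le Mt^{n-2}\quad\text{for all }t>0. \tag{4.2}$$

If $n=2$ and $M\ge L^2$, all points of $D_0$ are good. If $n\ge3$, Vitali's lemma covers the remaining points of $D_0$ by balls of radii $5t_i$ with $\sum t_i^{n-2}\le L^2/M$. Their union has capacity at most $CL^2/M$.

Fix $M$ large, independently of $f$ and $\tau$. Adding a multiple of a capacitary function to $|\omega-\phi|$, we obtain $e\in V$ such that

$$e\ge0,\qquad\|e\|\le2\eta,\qquad e\ge w\ \text{ q.e. outside the set of good points}. \tag{4.3}$$

Let $\Lambda$ be the set of good points $x$ at which $(u)_{B(x,t)}\to\psi_\tau(x)$ as $t\downarrow0$. Since $-\Delta u\ge f$, the derivative in $t$ of the spherical mean of $u$ about a good point is at most $Ct^{1-n}\int_{B(x,t)}|f|\le C\sqrt M$. Therefore

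$$(u)_{B(x,t)}\le\psi_\tau(x)+C\sqrt M\,t\quad\text{for }x\in\Lambda,\ B(x,t)\subset D. \tag{4.4}$$

*Step 2: contact occurs near the cusps.* For $z\in\tau\mathbb Z^n$, let $\rho_z$ be the supremum of $|x-z|$ over the points $x\in\Lambda$ in the cube $z+\tau[-\frac12,\frac12]^n$. Put $\rho_z:=0$ if there are none. We claim that

$$\max_z\rho_z/\tau\to0\quad\text{as }\tau\downarrow0,\text{ uniformly in }f. \tag{4.5}$$

Take any sequences $\tau_k\downarrow0$ and $f_k$, lattice points $z_k$, and points $x_k\in\Lambda_k$ in the corresponding cubes. For scales $0<\rho_k\le\tau_k$ put

$$U_k(x):=\rho_k^{-s}\big(u_k(z_k+\rho_kx)-\psi_0(z_k)\big),\qquad a_k:=(x_k-z_k)/\rho_k, \tag{4.6}$$

and rescale the obstacles in the same way. Suppose that $a_k$ is bounded. By (4.2), the rescaled loads are $O(\rho_k^{1-s})$ in $L^2_{\rm loc}$. The rescaled error term in (4.4) and the contribution of $\psi_0$ are also $O(\rho_k^{1-s})$ on bounded sets. With $\rho_k=\tau_k$, Lemma 4.2(a) shows that every limit point of $a_k$ is $0$. This proves (4.5).

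Consequently, for small $\tau$ the balls $B(z,2\rho_z)$ are disjoint and lie in $D$. Also $\sum_z\rho_z^n\to0$ uniformly in $f$.

*Step 3: an estimate at each cusp.* Let $\chi$ equal $1$ on $\overline{B_1}$, vanish outside $B_{1+\eta}$, and be affine in $|x|$ in between. For $\rho_z>0$ put $\chi_z(x):=\chi((x-z)/\rho_z)$. We claim that there is $C_n$, depending only on $n$, such that for all small $\tau$ and all $f$ and $z$,

$$\int w^2|\nabla\chi_z|^2\le C_n\eta\Big(\int_{B(z,2\rho_z)}|\nabla w|^2+\rho_z^n\Big). \tag{4.7}$$

Consider any sequences $\tau_k\downarrow0$, $f_k$, $z_k$ with $\rho_k:=\rho_{z_k}>0$. Choose $x_k\in\Lambda_k$ in (4.6) so that $|a_k|\to1$. By (4.5), the rescaled obstacles converge to $-|x|^s$. By Lemma 4.2(b), along a subsequence the rescaled multipliers $m_k$ converge strongly in $H^{-1}(B_1)$ to

$$m=s(s+n-2)|x|^{s-2}\,dx,$$

which has a positive density.

Put $\tilde w_k(x):=w_k(z_k+\rho_kx)/\sigma_k$, where $\sigma_k^2\rho_k^{n-2}$ equals the bracket in (4.7). Then $\sigma_k\ge\rho_k$, and on $B_2$ we have

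$$\tilde w_k\ge0,\qquad\int_{B_2}|\nabla\tilde w_k|^2\le1,\qquad-\Delta\tilde w_k\le\rho_k.$$

Moreover, $\langle m_k,\beta\tilde w_k\rangle=0$ for all $\beta\in C_c^\infty(B_1)$. Apply this with one $\beta$ such that $\langle m,\beta\rangle>0$. Together with Poincaré's inequality, it bounds the means of $\tilde w_k$.

A subsequence therefore converges, weakly in $H^1(B_2)$ and strongly in $L^2(B_2)$, to a subharmonic function $\tilde w\ge0$ of energy at most $1$. This function vanishes $m$-a.e., and hence on $B_1$. So it is bounded on $B_{3/2}$ by a dimensional constant. Comparison with a radial harmonic function gives $\tilde w(x)\le C(|x|-1)$ for $1<|x|<3/2$. Thus $\int\tilde w^2|\nabla\chi|^2\le C'\eta$, with $C'$ depending only on $n$. Since the sequences were arbitrary, (4.7) holds with $C_n:=2C'$.

*Step 4: conclusion.* Taking $v=\chi_z^2w$ in (4.1) gives

$$\|\chi_zw\|^2=\int w^2|\nabla\chi_z|^2+\int g\chi_z^2w.$$

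Sum over $z$, and use (4.7), $w\le\omega$, and Step 2. For small $\tau$ the function $e':=e+\sum_z\chi_zw$ satisfies $\|e'\|\le C\sqrt\eta$, where $C$ depends only on $D$.

By (4.3), the function $(w-e')^+$ vanishes q.e. outside the set of good points. It also vanishes q.e. on $\Lambda$, because $\Lambda$ is covered by the sets $\{\chi_z=1\}$ and finitely many lattice points. Hence it vanishes q.e. on $\{u=\psi_\tau\}$ and belongs to $W(u)$. Since $g\ge0$,

$$\max_{W(u)}J_g\ge J_g\big((w-e')^+\big)\ge J_g(w-e')\ge J_g(w)-C\sqrt\eta.$$

As $\eta$ was arbitrary, the lemma follows. $\square$

**Theorem 4.4** (smoothness of the control-to-state map and the sharp threshold). *Let $D\subset\mathbb R^n$ be bounded and open, with $n\ge2$.*

(a) *Let $0\le\alpha<1$. For all $\psi$ in a dense $G_\delta$ subset of $\mathcal O_\alpha$, strict complementarity holds for every $f\in L^2(D)$, and $S_\psi\colon L^2(D)\to H_0^1(D)$ is continuously Fréchet differentiable.*

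(b) *Let $\psi\in\mathcal O_0$ be of class $C^{1,\beta}$ on some ball in $D$, with $\beta>0$. Then $S_\psi$ fails to be Gâteaux differentiable at some $f\in L^2(D)$.*

*Proof.* (a) For $g\in\mathcal G$ and $j\in\mathbb N$, consider the set of $\psi\in\mathcal O_\alpha$ such that

$$\delta_g(\psi,f)<1/j\quad\text{whenever }\|f\|_{L^2}\le j.$$

It is open by Lemma 4.1 and the weak compactness of balls in $L^2(D)$. To see that it is dense, choose $s\in(\alpha,1)$. Then $\psi_\tau\to\psi_0$ in $c^\alpha(\overline D)$ for every smooth $\psi_0\in\mathcal O_\alpha$, and Lemma 4.3 applies.

The intersection of these countably many sets is a dense $G_\delta$. For $\psi$ in it, Lemma 4.1 gives strict complementarity for all $f$. The embedding $L^2(D)\subset V^*$ is compact, so Lemma 3.3 shows that $S_\psi$ is strictly differentiable everywhere. Hence it is $C^1$.

(b) We may assume that $\beta<1/2$. Inside the given ball, let $\Sigma$ be the product of an $(n-2)$-dimensional cube and a self-similar Cantor set of dimension $\beta$. This set has positive capacity and zero $(n-1)$-dimensional measure. With $\varrho:=\operatorname{dist}(\cdot,\Sigma)$, the function $\varrho^{2\beta-2}$ is locally integrable.

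Take the Whitney extension of the first-order jet of $\psi$ on $\Sigma$. Add a large multiple of the $(1+\beta)$-th power of the regularized distance to $\Sigma$; see [21, Chapter VI]. Near $\Sigma$ this gives a $C^1$ function $\tilde u\ge\psi$ with $\tilde u=\psi$ on $\Sigma$ and $|\nabla^2\tilde u|\le C\varrho^{\beta-1}$ off $\Sigma$. Patch it by a cutoff with a function $v_0\in C_c^\infty(D)$ satisfying $v_0\ge\psi$. We obtain $u\in H^2(D)\cap K_\psi$ with $u=\psi$ on $\Sigma$.

Put $f:=-\Delta u$, and let $\omega>0$ be as in the proof of Lemma 4.3. For constants $t\ge0$ we have $S_\psi(f+t)=u+t\omega$. For $t<0$ the quotient $(S_\psi(f+t)-u)/t$ is nonpositive q.e. on $\Sigma$. It therefore cannot converge to $\omega$. $\square$

## 5. STRONG STATIONARITY FOR SOPECs

We apply these results to the problem

$$\text{minimize }F(p,u)\quad\text{subject to}\quad y\in G(p,u)+N(u;K),\quad p\in\Omega. \tag{5.1}$$

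Here $F\colon P\times V\rightrightarrows Z$, and $\Omega\subset P$ is any closed set. The Asplund space $Z$ is ordered by a closed convex pointed cone $\Theta\ne\{0\}$. Let $n\ge2$, and consider two settings.

**(I)** $P=\mathbb R^d$, $K$ is an obstacle set, (G) holds, and $y$ lies outside the negligible set of Theorem 3.4.

**(II)** $P=L^2(D)$, $V=H^1_0(D)$, $G(p,u)=-\Delta u-p$, $y=0$, and $K=K_\psi$, with $\psi$ in the dense $G_\delta$ set of Theorem 4.4(a).

**Theorem 5.1** (strong stationarity for generic data). *In setting (I) or (II), let $(\bar x,\bar z)$ with $\bar x=(\bar p,\bar u)$ be a local minimizer of (5.1). Assume that $\Theta$ is SNC at the origin and that $F$ is ELL with locally closed epigraph around $(\bar x,\bar z)$. Let $W$ be the critical cone at $\bar x$, which is a subspace. Suppose that*

$$\big[\lambda\in W,\ \ \nabla_uG(\bar x)^*\lambda\in W^\perp,\ \ -\nabla_pG(\bar x)^*\lambda\in N(\bar p;\Omega)\big]\Longrightarrow\lambda=0. \tag{5.2}$$

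*Then there is $\lambda\in W$ such that*

$$0\in\partial_NF(\bar x,\bar z)+\nabla G(\bar x)^*\lambda+N(\bar p;\Omega)\times W^\perp. \tag{5.3}$$

*Condition (5.2) is automatic if $\nabla_uG(\bar x)$ is coercive, in particular in setting (II).*

*Proof.* The last claim follows by pairing $\nabla_uG(\bar x)^*\lambda$ with $\lambda$. Let $\Xi:=\mathcal M\cap(\Omega\times V)$ be the feasible set. By (2.3), it suffices to prove that

$$N(\bar x;\Xi)\subset\nabla G(\bar x)^*W+N(\bar p;\Omega)\times W^\perp. \tag{5.4}$$

In setting (I), condition (5.2) implies (3.3). So $\mathcal M$ is a $C^1$ manifold near $\bar x$, and $N(\bar x;\mathcal M)=T^\perp$. The space $T$ is the kernel of the surjective operator

$$\mathbb R^d\times V\ni(q,v)\mapsto\big(\nabla G(\bar x)(q,v)|_W,\ v+W\big)\in W^*\times(V/W).$$

Hence $T^\perp=\nabla G(\bar x)^*W+\{0\}\times W^\perp$. The set $\Omega\times V$ is SNC because $\Omega\subset\mathbb R^d$. By (5.2), $T^\perp$ meets $-N(\bar p;\Omega)\times\{0\}$ only at zero. The intersection rule [14, Corollary 3.5] now gives (5.4).

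In setting (II), the $C^1$ diffeomorphism $(p,u)\mapsto(p,u-S_\psi(p))$ maps $\Xi$ onto $\Omega\times\{0\}$. By [14, Theorem 1.17], every $(p^*,u^*)\in N(\bar x;\Xi)$ satisfies $p^*+\nabla S_\psi(\bar p)^*u^*\in N(\bar p;\Omega)$. By Lemma 3.3, $\lambda:=\nabla S_\psi(\bar p)^*u^*$ is the element of $W$ with $u^*+\Delta\lambda\in W^\perp$. This is (5.4). $\square$

In (5.3) the adjoint state lies in the critical cone, and the remaining multiplier lies in its polar. These are the conditions of strong stationarity.

**Remark 5.2** (normal compactness). Theorem 5.1 is not covered by [3, Theorem 4.3]. At a strictly complementary point, Theorem 3.2(b) shows that the Fréchet normal cone to $\operatorname{gph}Q$ contains the infinite-dimensional subspace $W^\perp\times W$. The normal cone to $\operatorname{gph}G$ is also an infinite-dimensional subspace. Thus neither graph is SNC.

**Remark 5.3** (systems). Section 3 uses neither symmetry of $\nabla_uG$ nor a maximum principle, and the principal part of $G$ may depend on $p$. Theorem 3.2 carries over directly to the product of an obstacle set with a separable Hilbert space. Hence so do Theorem 3.4 and setting (I) of Theorem 5.1. This includes the frictionless Signorini problem of linear elasticity with a flat contact boundary, when the stiffness operator depends in a $C^1$ way on finitely many design variables.

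**Remark 5.4** (limitations). Theorem 4.4 does not settle the borderline classes of Lipschitz and $C^1$ obstacles. In the noncoercive case, (3.3) and (5.2) remain assumptions; we have not shown that they hold at all feasible points for generic loads.

## References

[1] *G. Alberti, L. Ambrosio*: A geometrical approach to monotone functions in $\mathbb R^n$. Math. Z. 230 (1999), 259–316.

[2] *H. W. Alt, L. A. Caffarelli, A. Friedman*: Variational problems with two phases and their free boundaries. Trans. Amer. Math. Soc. 282 (1984), 431–461.

[3] *T. Q. Bao, B. S. Mordukhovich*: Existence of minimizers and necessary conditions in set-valued optimization with equilibrium constraints. Appl. Math. 52 (2007), 453–472.

[4] *L. A. Caffarelli*: The obstacle problem revisited. J. Fourier Anal. Appl. 4 (1998), 383–402.

[5] *D. Cioranescu, F. Murat*: A strange term coming from nowhere. In: Topics in the Mathematical Modelling of Composite Materials. Birkhäuser, Boston, 1997, 45–93.

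[6] *D. Drusvyatskiy, A. S. Lewis*: Generic nondegeneracy in convex optimization. Proc. Amer. Math. Soc. 139 (2011), 2519–2527.

[7] *L. C. Evans, R. F. Gariepy*: Measure Theory and Fine Properties of Functions. CRC Press, Boca Raton, 1992.

[8] *A. Figalli, X. Ros-Oton, J. Serra*: Generic regularity of free boundaries for the obstacle problem. Publ. Math. IHÉS 132 (2020), 181–292.

[9] *F. Franceschini, W. Zatoń*: $C^\infty$ partial regularity of the singular set in the obstacle problem. Anal. PDE 18 (2025).

[10] *L. Galeati, M. Gubinelli*: Noiseless regularisation by noise. Rev. Mat. Iberoam. 38 (2022), 433–502.

[11] *F. Harder, G. Wachsmuth*: The limiting normal cone of a complementarity set in Sobolev spaces. Optimization 67 (2018), 1579–1603.

[12] *M. Hintermüller, B. S. Mordukhovich, T. M. Surowiec*: Several approaches for the derivation of stationarity conditions for elliptic MPECs with upper-level control constraints. Math. Program. 146 (2014), 555–582.

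[13] *F. Mignot*: Contrôle dans les inéquations variationelles elliptiques. J. Funct. Anal. 22 (1976), 130–185.

[14] *B. S. Mordukhovich*: Variational Analysis and Generalized Differentiation. I. Basic Theory. Springer, Berlin, 2006.

[15] *U. Mosco*: Convergence of convex sets and of solutions of variational inequalities. Adv. Math. 3 (1969), 510–585.

[16] *J. V. Outrata, J. Jarušek, J. Stará*: On optimality conditions in control of elliptic variational inequalities. Set-Valued Var. Anal. 19 (2011), 23–42.

[17] *J. V. Outrata, M. Kočvara, J. Zowe*: Nonsmooth Approach to Optimization Problems with Equilibrium Constraints. Kluwer, Dordrecht, 1998.

[18] *A.-T. Rauls, G. Wachsmuth*: Generalized derivatives for the solution operator of the obstacle problem. Set-Valued Var. Anal. 28 (2020), 259–285.

[19] *S. M. Robinson*: Strongly regular generalized equations. Math. Oper. Res. 5 (1980), 43–62.

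[20] *S. Scholtes, M. Stöhr*: How stringent is the linear independence assumption for mathematical programs with complementarity constraints? Math. Oper. Res. 26 (2001), 851–863.

[21] *E. M. Stein*: Singular Integrals and Differentiability Properties of Functions. Princeton University Press, Princeton, 1970.

[22] *G. Wachsmuth*: Strong stationarity for optimal control of the obstacle problem with control constraints. SIAM J. Optim. 24 (2014), 1914–1932.

[23] *G. Wachsmuth*: A guided tour of polyhedric sets. J. Convex Anal. 26 (2019), 153–188.

[24] *L. Zajíček*: On the points of multiplicity of monotone operators. Comment. Math. Univ. Carolin. 19 (1978), 179–189.
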